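# BEYOND THE SEMI-REGENERATIVE METHOD: THE MINIMAX RUN LENGTH FOR EQUILIBRIUM-PRESERVING IMPORTANCE SAMPLING OF DIFFUSE CHAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how many importance-sampled regenerative cycles are needed to estimate the probability that a cycle of a Markov chain hits a given set. We consider finite chains with diffuse transitions and short return times, in which a cycle visits each intermediate state about $1/m$ times. The change of measure is given, preserves the equilibrium distribution, and has one-step likelihood ratios bounded above and below. For $n$ up to a small multiple of $m$, the minimax error from $n$ cycles is $m^{-\Theta((n/m)^{3/2})}$, up to constant factors. Thus order $m/(\log m)^{2/3}$ cycles are necessary and sufficient for a small fixed error. The single-run semi-regenerative estimator needs at least order $m$ cycles in the worst case, whatever its return set. Our estimator follows sampled cycles both forward and backward in time, and it does not need to know the equilibrium distribution.

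## 1 INTRODUCTION

In importance sampling one simulates a Markov chain under a transition matrix $Q^*$ and uses likelihood ratios to draw conclusions about another matrix $Q$. The likelihood ratio of a path is a product over its steps, and its variance typically grows exponentially with the path's length (Glynn 1995).

Calvin, Glynn, and Nakayama (2001) attack this problem with the semi-regenerative method. They cut the simulated path at its visits to a set $A$, weight each short trajectory separately, and recombine the trajectories by solving a linear system. They give central limit theorems for a fixed chain as the run length grows. However, trajectories can be recombined only where they meet, and in a large state space meetings are scarce. We ask how long the run must be before this method, or any other use of the same sample, is accurate.

For ordinary importance sampling, Chatterjee and Diaconis (2018) show that the required sample size is roughly the exponential of a relative entropy, provided the log-likelihood ratio is concentrated. The closest finite-sample results we know for recombined trajectories are those of Xie, Ma, and Wang (2019) and Yin and Wang (2020) on marginalized importance sampling. For a chain with $H$ layers of $m$ equally likely states, their main theorems require at least order $m\max(H,\log m)$ paths, so that every state is visited many times. Cheng and Weare (2024) bound the asymptotic variance of a related estimator. Jia et al. (2024) prove lower bounds exponential in $H$ for large state spaces.

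We determine the run length for a class of chains defined in Section 2. Its main restrictions are that $Q$ and $Q^*$ have comparable entries and share a stationary distribution, after a possible change to the first step of a cycle. In addition, transitions are diffuse, mean return times are at most a small power of $m$, and each intermediate state has order $1/m$ expected visits per cycle. For $n$ up to a small multiple of $m$, the minimax absolute error from $n$ cycles satisfies

$$c\,m^{-C(n/m)^{3/2}}\ \le\ \mathrm{err}_m(n)\ \le\ C\,m^{-c(n/m)^{3/2}}. \tag{1}$$

Accurate estimation is therefore possible from a run that visits a vanishing fraction of the states. Throughout this range of $n$, the worst-case error of the semi-regenerative estimator stays above a constant.

Our estimator joins pieces of cycles into paths that zigzag in time. Such a path takes many steps, so each step needs to carry only a small fraction of its likelihood-ratio correction. The zigzags introduce a bias, which we remove by analytic continuation.

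Several ingredients come from elsewhere. Second-moment bounds for sums over self-avoiding or non-backtracking paths appear in Massoulié (2014) and Mossel, Neeman, and Sly (2018). Abbe and Boix-Adserà (2020) use percolation to bound the information about hidden signs. Extrapolating from visit counts goes back to Good and Toulmin (1956), and it yields logarithmic savings in Orlitsky, Suresh, and Wu (2016). Our auxiliary walk has a direction variable, as in Diaconis, Holmes, and Neal (2000). Its analytic dependence on added diffusion parallels Avellaneda and Majda (1991).

Section 2 states the assumptions. Section 3 proves the lower bounds, first for the semi-regenerative method and then for all estimators. Section 4 constructs an estimator attaining the upper bound in (1). Section 5 discusses the scope of the results.

## 2 MATHEMATICAL FRAMEWORK

Let $Q$ and $Q^*$ be irreducible transition matrices for a chain $X$ on a finite set $S$. We write $P_x,E_x$ and $P_x^*,E_x^*$ for the corresponding probabilities and expectations given $X_0=x$. Fix a nonempty set $S_0\subset S$ and a state $w\notin S_0$, and call the states of $V=S\setminus(S_0\cup\{w\})$ *intermediate*. Let $\Gamma$ be the hitting time of $S_0$, and let $\tau_w=\inf\{j\ge1:X_j=w\}$. We wish to estimate

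$$\gamma=P_w(\Gamma<\tau_w).$$

This is the denominator in the regenerative formula for $\eta(w)$, the expected reward accumulated before $\Gamma$. When the reward is the indicator of $w$, we have $\eta(w)=1/\gamma$.

Let $\pi$ be the stationary distribution of $Q^*$, and define

$$\mu(x)=\frac{\pi(x)}{\pi(w)},\qquad R(x,y)=\frac{\mu(y)Q^*(y,x)}{\mu(x)},\qquad L(x,y)=\frac{Q(x,y)}{Q^*(x,y)}.$$

Thus $\mu(x)$ is the mean number of visits to $x$ in a simulated $w$-cycle, $R$ is the time reversal of $Q^*$, and $L$ is the one-step likelihood ratio. Fix $\kappa>1$ and $0<\beta<1$, and set $\alpha=\beta/16$.

**Assumption 1.** *$\kappa^{-1}Q^*\le Q\le\kappa Q^*$ entrywise.*

**Assumption 2.** *There is a transition matrix $\tilde Q$, equal to $Q$ outside row $w$, such that $\kappa^{-1}Q^*\le\tilde Q\le\kappa Q^*$ and $\pi\tilde Q=\pi$.*

Assumption 2 holds when $Q$ and $Q^*$ satisfy Assumption 1 and have the same stationary distribution. It also lets the original chain begin its cycles out of equilibrium.

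**Assumption 3.** *For all $x\in S$ and $y\in V$,*

$$\frac1m\le\mu(y)\le\frac\kappa m,\qquad \max\{Q^*(x,y),R(x,y)\}\le m^{-\beta},\qquad E_x^*[\tau_w]\le m^{\alpha/2}.$$

Let $\mathcal C_m$ be the class of models satisfying Assumptions 1–3. An *estimator* receives $S$, $S_0$, $w$, and $n$ independent $w$-cycles generated under $Q^*$. It also receives $Q(x,y)$ and $Q^*(x,y)$ for every sampled transition $(x,y)$. Define

$$\mathrm{err}_m(n)=\inf_{\hat\gamma}\ \sup_{\mathcal C_m}\ E|\hat\gamma-\gamma|,$$

where the infimum is over all estimators, possibly randomized. This quantity is nonincreasing in $n$.

Below, $c$ and $C$ denote positive constants that depend only on $\kappa$ and $\beta$ and may change from line to line. We always assume that $m$ is sufficiently large in terms of $\kappa$ and $\beta$.

## 3 LOWER BOUNDS

### 3.1 A Family of Chains

Let $a=1-1/\kappa$, so that $1\pm a$ and $1/(1\pm a)$ lie in $[1/\kappa,\kappa]$. Take integers $3\le r,H\le(\log m)^3$, and let $M=\lfloor m/(2r)\rfloor$, so that $rM\ge m/4$.

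A *site* is a triple $(t,z,i)$, consisting of a layer $t\in\{0,\ldots,H\}$, a position $z\in\{1,\ldots,r\}$ on a ring, and an index $i\in\{1,\ldots,M\}$. Each site $v$ has a sign $\sigma(v)\in\{-1,1\}$. An intermediate state is a site together with a bit $b\in\{-1,1\}$. The only other states are $w$ and $\Delta$, and $S_0=\{\Delta\}$.

Under $Q^*$ the chain moves from $w$ to a uniform state of layer $0$. From a site $v$ in layer $t<H$, it moves to a site $v'$ in layer $t+1$ as follows.

- The position changes by $\pm1$ modulo $r$, with probabilities $(1\pm a)/2$.
- The new index is uniform.
- If the position wraps around between $r$ and $1$, the new bit is uniform. Otherwise we call the step *open*, and the new bit is $b\,\sigma(v)\sigma(v')$.

A designated set of at least $M$ states of layer $H$ leads to $\Delta$. The remaining states of layer $H$, and $\Delta$ itself, lead to $w$.

The matrix $Q$ differs in two ways. The changes of position have probability $1/2$ each. Also, $Q(w,y)=u(y)Q^*(w,y)$, where $u$ has average $1$ on layer $0$ and $|u-1|\le a$.

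Under both $Q$ and $Q^*$, the transitions between successive layers are doubly stochastic. Hence $\mu=1/(2rM)$ on $V$, and setting $u\equiv1$ gives the matrix $\tilde Q$. The transition probabilities in Assumption 3 are at most $1/M$, and $\tau_w\le H+3$. Every such model therefore belongs to $\mathcal C_m$.

Let $D_\ell$ be a sum of $\ell$ independent $\pm1$ variables with mean $a$. Hoeffding's bounds give

$$E\,e^{\nu(D_\ell-a\ell)}\le e^{\nu^2\ell/2}\quad(\nu\in\mathbb R),\qquad P(D_\ell\le a\ell/2)\le e^{-a^2\ell/8}. \tag{2}$$

A *labelled path* is a sequence of distinct sites, with consecutive sites in adjacent layers, together with a label from $\{1,\ldots,n\}$ for each step. Steps may go either way in time. The path is *present* if the two sites of each step lie on the sampled cycle named by its label. A *piece* is a maximal run of steps with the same label. For a step $e$, let $q(e)$ be the probability under $Q^*$ of moving from its earlier site to its later site.

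**Proposition 1.** *A labelled path with $j$ pieces and $j'$ distinct labels can be present only if each piece is monotone in time. The probability that it is present is at most*

$$(rM)^{-j}\,r^{\,j-j'}\prod_e q(e).$$

*Proof.* A cycle has one site in each layer, so a piece that reversed direction would repeat a site. If two pieces with the same label met the same layer, they would share a site. They would then be consecutive, contradicting maximality. Thus pieces with the same label occupy disjoint intervals of layers.

Now reveal each cycle in time order. The earliest site of its earliest piece has probability $1/(rM)$. The earliest site of any later piece has conditional probability at most $1/M$, because its index is drawn afresh. Each step contributes $q(e)$, and different cycles are independent. ∎

### 3.2 The Semi-Regenerative Method

Call $y\in V$ *dead* if no sequence of sampled transitions, each taken in its original direction, leads from $y$ to $S_0$ while avoiding $w$. Call an estimator *forward* if it does not depend on the values $Q(w,y)$ for dead $y$. The regenerative estimator is forward. So is any linear combination of the likelihood ratios of forward-spliced paths from $w$ to $S_0$ that do not revisit $w$, with coefficients determined by the sampled states.

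The estimator in Section 4.2 of Calvin, Glynn, and Nakayama (2001) is also forward. To see this, take the reward to be the indicator of $w$. Let $A$ be any set of visited states that contains $w$ and avoids $S_0$; it may be chosen after seeing the sampled states. Applied to our $n$ cycles, their linear system is

$$\frac1{n_x}\sum_{i=1}^{n_x}L_i\,[\hat\eta(x)-I_i\,\hat\eta(y_i)]=I(x=w),\qquad x\in A.$$

The sum runs over the $n_x$ trajectories from $x$ to $A$. The $i$th has likelihood ratio $L_i$ and ends at $y_i$, and $I_i$ indicates that it avoids $S_0$. We put $\hat\gamma=1/\hat\eta(w)$, with a fixed default value if this is undefined.

If $x$ is dead, then every $I_i=1$ and every $y_i$ is dead or equals $w$. All cycles end at $w$, so the maximum principle gives $\hat\eta(x)=\hat\eta(w)$ for dead $x$. In the equation for $w$, a trajectory whose first step enters a dead state therefore contributes zero, whatever its likelihood ratio. Hence $\hat\gamma$ is forward.

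**Theorem 2.** *If $n\le a^2m/64$, then for every forward estimator there is a model in $\mathcal C_m$ on which*

$$P\left(|\hat\gamma-\gamma|\ge a^2/10\right)\ge1/3.$$

*Proof.* Take $H=\lceil(\log m)^2\rceil$, $r=2H$, and $\sigma\equiv1$. Let $\ell=\lfloor aH/4\rfloor$, $B_1=\{1,\ldots,\ell\}$, and $B_2=\{\ell+1,\ldots,2\ell\}$. A state of layer $H$ leads to $\Delta$ when its position is in $B_1$. Consider the two models given by

$$u_\pm=1\pm a\,[I(z\in B_1)-I(z\in B_2)].$$

They have the same $Q^*$, so we may use the same sampled cycles for both.

A symmetric walk started uniformly on the ring ends in $B_1$ with probability $\ell/r$. Its mean absolute displacement is at most $\sqrt H$, so it starts outside $B_1$ and ends inside with probability at most $\sqrt H/r$. Therefore

$$\gamma_+-\gamma_-\ge 2a(\ell-2\sqrt H)/r\ge a^2/5.$$

Suppose some state of layer $0$ with position in $B_1\cup B_2$ is not dead. Then a labelled path of $H$ forward steps is present that starts in $B_1\cup B_2$ and ends in $B_1$. Since $r=2H$, its net displacement is less than $aH/2$.

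We sum the bound of Proposition 1 over these paths. The first label has $n$ choices. Each later step keeps its label, takes one of at most $n$ new labels with factor $1/(rM)$, or takes one of at most $H$ old labels with factor $1/M$. By (2), the sum is at most

$$n\left(1+\frac n{rM}+\frac HM\right)^HP(D_H\le aH/2)\le m\exp\left\{H\left(\frac{4n}m+\frac HM-\frac{a^2}8\right)\right\},$$

which tends to zero. With probability tending to one, the estimator thus takes the same value in both models. That value is at least $a^2/10$ away from one of $\gamma_+$ and $\gamma_-$. ∎

### 3.3 Arbitrary Estimators

We now use a much smaller ring. Under $Q$ the bit survives for about $r^2$ steps, while the drift of $Q^*$ erases it after about $r$ steps.

**Theorem 3.** *There is a constant $\lambda_0>0$ such that, for $1\le n\le\lambda_0m$,*

$$\mathrm{err}_m(n)\ge c\,m^{-C(n/m)^{3/2}}.$$

*This holds even if the estimator is also given $\pi$.*

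*Proof.* By monotonicity we may assume $n\ge m(\log m)^{-2/3}$. With a constant $C_a$ specified below, take

$$r=\left\lfloor\frac m{16C_an}\right\rfloor,\qquad H=\left\lceil\frac{r+\sqrt r\,\log(4m)}a\right\rceil .$$

Choose $\lambda_0$ so that $r\ge32/a^2$. Let $u=1+ab$, and let a state of layer $H$ lead to $\Delta$ when its bit is $1$.

For $\vartheta\in\{-1,1\}$, define a prior on the signs by setting $\sigma=1$ on layer $0$ and $\sigma=\vartheta$ on layer $H$, with all other signs independent and uniform. These models all have the same $\pi$. The product $b\sigma(v)$ is preserved until the first wrap, so

$$\gamma=\tfrac12(1+a\vartheta p_0),$$

where $p_0$ is the probability that a uniformly started symmetric walk does not wrap in $H$ steps.

The walk killed at a wrap has eigenfunction $\sin(\pi z/(r+1))$, with eigenvalue $\cos(\pi/(r+1))$. This function lies in $[0,1]$ and has mean square at least $1/2$. Hence

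$$p_0\ge\tfrac12\cos^H\frac\pi{r+1}\ge\tfrac12e^{-\pi^2H/r^2}\ge c\,m^{-C(n/m)^{3/2}}. \tag{3}$$

*Reduction to a crossing event.* Form the undirected graph on sites whose edges are the sampled open steps. Say that it *crosses* if some component meets both layer $0$ and layer $H$.

The law of the sampled sites does not involve $\sigma$. Given those sites, the law of the bits involves $\sigma$ only through the products $\sigma(v)\sigma(v')$ along edges of the graph. The reported values of $Q$ and $Q^*$ are determined by the sampled states.

If there is no crossing, reverse the signs on all components that meet layer $H$. This exchanges the two priors and preserves every such product. The total variation distance between the two laws of the data is therefore at most the crossing probability. Once we show that this probability is at most $1/2$, the average of the two Bayes errors is at least $ap_0/4$, and (3) gives the theorem.

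*The crossing probability.* Put $\Phi(t,z,i)=at-z$. Along a crossing path, $\Phi$ increases by at least $aH-r$. For $0\le\nu\le r^{-1/2}$, consider the present labelled paths of open steps that start in layer $0$ and have $j$ pieces. Let $Z_j(\nu)$ be the expected sum, over these paths, of $\exp\{\nu[\Phi(\text{end})-\Phi(\text{start})]\}$.

Fix the starting site of one piece, and sum $\prod q(e)$ times its exponential factor over all its possible shapes. An open piece has displacement less than $r$ in absolute value. Forward and backward pieces thus contribute at most

$$\sum_{\ell\ge1}E\left[e^{\pm\nu(a\ell-D_\ell)};\,D_\ell<r\right],$$

with signs $+$ and $-$ respectively. In the backward case, the $M$ choices of the earlier index cancel the factor $1/M$ in $q(e)$. By the Cauchy–Schwarz inequality and (2), each sum is at most

$$\sum_{\ell\ge1}e^{\ell/r}P(D_\ell<r)^{1/2}\le\frac{2r}ae^{2/a}+\sum_{\ell\ge1}e^{-a^2\ell/32}\le\frac{C_ar}2,$$

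where $C_a=2+4e^{2/a}/a$.

The sum of $r^{j-j'}$ over the labels of $j$ pieces is at most $(n+jr)^j$. Let $j_0=\lceil\log_2(4m)\rceil$, and note that $j_0r\le n$. For $j\le j_0$, Proposition 1 gives

$$Z_j(\nu)\le rM\left(\frac{C_ar(n+jr)}{rM}\right)^j\le m\left(\frac{8C_arn}m\right)^j\le m2^{-j}.$$

A crossing path either has fewer than $j_0$ pieces or begins with a path of $j_0$ pieces. The crossing probability is therefore at most

$$Z_{j_0}(0)+e^{-(aH-r)/\sqrt r}\sum_{j<j_0}Z_j(r^{-1/2})\le\tfrac14+\tfrac14 .\qquad∎$$

The central limit theorem gives no warning of this obstruction. For the models just used, take $A=S\setminus S_0$ and let the reward be the indicator of $w$. Let $h(x)$ be the $Q$-probability of reaching $S_0$ before $w$, with $h(w)=0$. Let $g(x)\le\kappa\mu(x)$ be the mean number of visits to $x$ per $Q$-cycle. The relative asymptotic variance per simulated cycle in Theorem 7 of Calvin, Glynn, and Nakayama (2001) is

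$$\frac1{\gamma^2}\sum_{x\in A}\frac{g(x)^2}{\mu(x)}\mathrm{Var}^*_x\big[L(x,X_1)(h(X_1)-h(x))\big]\le\frac{\kappa^2}{\gamma^2}\sum_{x\in A}g(x)E_x\big[(h(X_1)-h(x))^2\big].$$

The last sum equals $\gamma$, by orthogonality of martingale increments. Since $\gamma\ge1/(2\kappa)$, the asymptotic variance is at most $2\kappa^3$ for every $m$.

## 4 THE TWO-WAY METHOD

In this section we put $\lambda=n/(4m)$ and assume $1/\log m\le\lambda\le1$. For $x\in V$, let $\Lambda(x)=\lambda m\mu(x)$, so that $\lambda\le\Lambda(x)\le\kappa\lambda$.

### 4.1 An Auxiliary Walk

For $s>0$ and $\theta>0$, define

$$Q_s=\frac{\tilde Q+sQ^*}{1+s},\qquad p=\frac{1+s}{1+2s},\qquad\zeta(x)=e^{-\theta\Lambda(x)}.$$

The *auxiliary walk* leaves $w$ in the forward direction, with first step drawn from $Q(w,\cdot)$. On arriving at $x\in V$, it keeps its direction with probability $\zeta(x)$. Otherwise it *refreshes*, choosing forward with probability $p$ and backward with probability $1-p$. It then takes a step with $Q_s$ if moving forward and with $R$ if moving backward. It stops on leaving $V$. Let $F(s,\theta)$ be the probability that it stops in $S_0$.

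Both $Q_s$ and $R$ preserve $\mu$. Steps and refreshes therefore preserve the measure that gives mass $p\mu(x)$ to forward motion at $x$ and $(1-p)\mu(x)$ to backward motion. Moreover,

$$Q(w,\cdot)\le2\kappa^2p\,Q_s(w,\cdot). \tag{4}$$

Induction on the number of steps now gives

$$E[\text{number of arrivals at }x]\le2\kappa^2\mu(x),\qquad x\in S. \tag{5}$$

Let $f(x)$ and $g(x)$ be the probabilities of stopping at $w$ after a forward and a backward arrival at $x$. They satisfy

$$f=h+(1-p)\zeta d,\qquad g=h-p\zeta d,$$

where $h(w)=1$, $h=0$ on $S_0$, $d=\zeta d=0$ off $V$, and

$$h=p\,Q_sf+(1-p)Rg,\qquad d=Q_sf-Rg\qquad\text{on }V. \tag{6}$$

Also, $F=1-\sum_yQ(w,y)f(y)$.

Equations (6) form a square linear system for the values of $h$ and $d$ on $V$. We use it to define $F$ for complex $\theta$ and complex $s$ with $\mathrm{Re}\,s>-1/2$. The result is analytic wherever the system is nonsingular. At $s=0$ we have $f=h$ and $h=Qh$ on $V$, so

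$$F(0,\theta)=\gamma. \tag{7}$$

**Proposition 4.** *Suppose Assumptions 1 and 2 hold, and let $\bar\zeta=\max_{x\in V}|\zeta(x)|$.*

*(a) If $s>0$ and $\mathrm{Re}\,\theta>0$, then (6) is nonsingular and $|F|\le1+2\kappa$.*

*(b) There is a constant $C_1\ge1$ such that, whenever*

$$C_1\bar\zeta\le1\qquad\text{and}\qquad C_1\bar\zeta\,|s|\le\mathrm{Re}\,s+\frac1{4\kappa},$$

*the system (6) is nonsingular and $|F|\le C(1+|s|)$.*

*Proof.* We allow $h(w)$ to be $0$ or $1$. The first choice gives the homogeneous system.

(a) Let $\Psi=p\,Q_s|f|^2+(1-p)R|g|^2$. Invariance of $\mu$ gives

$$\sum_S\mu\Psi=\sum_S\mu\left(p|f|^2+(1-p)|g|^2\right)=|h(w)|^2+\sum_V\mu\left(|h|^2+p(1-p)|\zeta d|^2\right).$$

On $V$, Jensen's inequality and (6) give

$$\Psi\ge p|Q_sf|^2+(1-p)|Rg|^2=|h|^2+p(1-p)|d|^2.$$

Consequently,

$$\Psi(w)+p(1-p)\sum_V\mu\,(1-|\zeta|^2)|d|^2\le|h(w)|^2.$$

If $h(w)=0$, then $d=0$. In that case $h$ vanishes off $V$ and is harmonic on $V$ for the irreducible matrix $pQ_s+(1-p)R$, so $h=0$. If $h(w)=1$, then (4) gives $|1-F|^2\le2\kappa^2\Psi(w)\le2\kappa^2$.

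(b) We work in the complex space $L^2(S,\mu)$ and put

$$\mathcal E=\sum_{x,y}\mu(x)Q^*(x,y)|h(x)-h(y)|^2=\langle h,(2I-Q^*-R)h\rangle.$$

The hypothesis implies $\mathrm{Re}\,s\ge-1/4$, so $p$, $1/(1+s)$, and $s/(1+s)$ are bounded.

Let $T$ be $\tilde Q$, $Q^*$, or the adjoint of either. Then $T$ is stochastic and preserves $\mu$, and Jensen's inequality gives $\|T\|\le1$ and $\|(T-I)h\|^2\le\kappa\mathcal E$. Hence $Q_s-R$ and its adjoint both map $h$ to vectors of norm at most $C\sqrt{\mathcal E}$. The second equation in (6) yields $\|d\|\le C\sqrt{\mathcal E}+C\bar\zeta\|d\|$. For large $C_1$, it follows that $\|d\|\le C\sqrt{\mathcal E}$.

The first equation in (6), multiplied by $1+2s$, says that

$$v=(I-\tilde Q)h+s(2I-Q^*-R)h-sp\,(Q_s-R)(\zeta d)$$

vanishes on $V$. Since $h=0$ on $S_0$ and $\mu(w)=1$,

$$|\langle h,v\rangle|=|h(w)|\,|v(w)|\le|h(w)|\,\|v\|\le C(1+|s|)\sqrt{\mathcal E}\,|h(w)|.$$

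Assumption 2 gives

$$\mathrm{Re}\langle h,(I-\tilde Q)h\rangle=\tfrac12\sum_{x,y}\mu(x)\tilde Q(x,y)|h(x)-h(y)|^2\ge\frac{\mathcal E}{2\kappa}.$$

For large $C_1$ we therefore have

$$\mathrm{Re}\langle h,v\rangle\ge\left(\frac1{2\kappa}+\mathrm{Re}\,s-C\bar\zeta|s|\right)\mathcal E\ge\frac{\mathcal E}{4\kappa}.$$

Thus $\sqrt{\mathcal E}\le C(1+|s|)|h(w)|$. If $h(w)=0$, irreducibility gives $h=0$, and also $d=0$. If $h(w)=1$, we use $Q(w,y)\le\kappa Q^*(w,y)\le\kappa\mu(y)$ to obtain

$$|F|^2\le\sum_yQ(w,y)|h(w)-f(y)|^2\le C(\mathcal E+\|d\|^2)\le C(1+|s|)^2.\qquad∎$$

### 4.2 Splicing

We now estimate $F(s,\theta)$ for real parameters satisfying

$$s\ge4\kappa\lambda^{-1/2},\qquad\frac1{8\kappa}\le\theta\le\frac1{4\kappa}. \tag{8}$$

Put $\chi=\theta\lambda/2$ and $k=\lfloor m^{2\alpha}\rfloor$. Then (8) implies

$$\kappa/s^2\le\chi,\qquad\theta^2\Lambda(x)\le\chi,\qquad\max\{\zeta(x),\theta\}\le e^{-2\chi}. \tag{9}$$

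Let $\mathcal X$ and $\mathcal Y$ be independent samples of cycles, each of Poisson size with mean $\lambda m$. Let $N(x)$ be the number of visits to $x$ in $\mathcal Y$. Define the weight of a transition by

$$W(x,y)=\frac{s+L(x,y)}{s+1}\quad(x\ne w),\qquad W(w,y)=L(w,y).$$

An *itinerary* $I$ is a sequence of distinct members of $\mathcal X$, with one *leg* marked in each. A leg is an interval of one or more steps, to be followed forward or backward. The first leg starts at the beginning of its cycle and runs forward. Each later leg starts in the state where the previous leg ends, and we call this a *junction*. Together the legs form the *route* of $I$. The route must end in $S_0$, and all its interior states must lie in $V$.

The weight $Y(I)$ is the product of the following factors:

- $1/(\lambda m)$;
- $W(x,y)$ for each forward step $(x,y)$ of the route;
- $(1-\theta)^{N(x)}$ for each state $x$ interior to a leg;
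- $p\int_0^\theta(1-t)^{N(x)}dt$ for each junction $x$ that starts a forward leg, with $1-p$ in place of $p$ for a backward leg.

Regard each cycle of $I$ as a path graph with one vertex per time index, and glue consecutive cycles at their junction. This produces a tree whose vertices carry states. The *gain* of a directed path of $\ell$ edges in this tree is $e^{-\chi\ell}$ times the product of $W$ over the edges that it follows forward in time. We call $I$ *admissible* if:

1. the tree has at most $k$ vertices;
2. no state of $V$ occurs at two different vertices;
3. every self-avoiding path in the tree with all its states in $V$ has gain at most $m^{9\alpha}$.

Define

$$\hat F(s,\theta)=\sum_{I\text{ admissible}}Y(I).$$

This estimator uses the sampled states and their one-step likelihood ratios. It does not use $\pi$.

**Proposition 5.** *If Assumptions 1–3 and (8) hold, then $E[(\hat F(s,\theta)-F(s,\theta))^2]\le Cm^{-\alpha}$.*

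*Proof.* Let $\bar Y(I)$ be obtained from $Y(I)$ by replacing every $(1-t)^{N(x)}$, including those with $t=\theta$, by $e^{-t\Lambda(x)}$.

*Step 1: averaging over $\mathcal Y$.* Let $B\subset V$ with $|B|\le2k$, and let $t_x\in[0,1]$ for $x\in B$. Write $v_x$ for the number of visits to $x$ in one cycle, and put $v_B=\sum_Bv_x$. The Poisson generating function gives

$$E\prod_B(1-t_x)^{N(x)}=\exp\Big\{-\lambda m\,E_w^*\Big[1-\prod_B(1-t_x)^{v_x}\Big]\Big\}.$$

The expression in square brackets lies between $\sum_Bt_xv_x-(v_B-1)^+$ and $\sum_Bt_xv_x$. The variable $(v_B-1)^+$ counts the visits to $B$ that are followed by another in the same cycle. By Assumption 3,

$$\lambda m\,E_w^*(v_B-1)^+\le\sum_{x\in B}\Lambda(x)\,|B|\,m^{-\beta}E_x^*[\tau_w]\le Cm^{-\alpha}.$$

So the expectation of the product is between $1$ and $1+Cm^{-\alpha}$ times $\prod_Be^{-t_x\Lambda(x)}$.

We apply this inside the integrals that define the weights. At a state common to two routes, $(1-t)(1-t')=1-(t+t'-tt')$, and $tt'\Lambda(x)\le\chi$ by (9). For admissible $I$ and $I'$ we obtain

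$$E[Y(I)\mid\mathcal X]\ge\bar Y(I),\qquad E[Y(I)Y(I')\mid\mathcal X]\le(1+Cm^{-\alpha})\,\bar Y(I)\bar Y(I')\,e^{\chi|I\cap I'|}, \tag{10}$$

where $|I\cap I'|$ is the number of states of $V$ on both routes.

*Step 2: averaging over $\mathcal X$.* We use the multivariate Mecke formula (Last and Penrose 2017, Theorem 4.4). For a Poisson process $\mathcal X$ with finite intensity $\nu$, and for $\phi\ge0$,

$$E\sum_{c_1,\ldots,c_J\in\mathcal X\text{ distinct}}\phi(c_1,\ldots,c_J;\mathcal X)=\int E\,\phi\Big(c_1,\ldots,c_J;\mathcal X+\sum_j\delta_{c_j}\Big)\,d\nu^{\otimes J}.$$

For any position $j$, the intensity of a cycle $(x_0,\ldots,x_\tau)$ can be written as

$$\lambda m\,\mu(x_j)\prod_{i<j}R(x_{i+1},x_i)\prod_{i\ge j}Q^*(x_i,x_{i+1}).$$

Take $j$ to be the start of the marked leg. For the first leg, the prefactor cancels $1/(\lambda m)$. At a junction $x$, it combines with the integral in $\bar Y$ to give $\Lambda(x)\int_0^\theta e^{-t\Lambda(x)}dt=1-\zeta(x)$. Also, $Q^*(x,y)W(x,y)$ equals $Q_s(x,y)$ for $x\ne w$ and $Q(w,y)$ for $x=w$.

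It follows that a sum over itineraries weighted by $\bar Y$ is, in expectation, an expectation under the following experiment, restricted to the event that the walk stops in $S_0$. Run the auxiliary walk and cut it into legs at its refreshes. Complete each leg to a cycle by independent *extensions*, running $Q^*$ from its later end and $R$ from its earlier end until $w$ is reached. Here later and earlier refer to the cycle's own time, and an end at $w$ needs no extension.

*Step 3: the first moment.* We show that this experiment violates admissibility with probability at most $Cm^{-\alpha}$. Generate the tree one edge at a time, beginning with the route.

The cycle length has the same law under $R$ as under $Q^*$. For either matrix, the sum over $x$ of $\mu(x)$ times the mean of $\tau_w$ from $x$ therefore equals $E_w^*[\tau_w(\tau_w+1)/2]$. For $Q^*$ this sum is at most $m^\alpha$, by Assumption 3. At most two extensions start at each vertex of the route, so (5) bounds the mean size of the tree by $Cm^\alpha$. Thus condition 1 fails with probability at most $Cm^{-\alpha}$.

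Each new vertex takes any specified state of $V$ with conditional probability at most $\kappa m^{-\beta}$. Condition 2 thus fails among the first $k$ vertices with probability at most $\kappa k^2m^{-\beta}\le Cm^{-\alpha}$.

For condition 3, call the route and each extension an *arm*. Fix a starting edge in an arm and one of the two orientations of that arm. Multiply the gain factors for this orientation in the order in which the edges are generated. Set the product to zero when the arm leaves $V$. Whether an edge will contribute a factor $W$ is known before its new endpoint is drawn.

If the edge is generated by $Q^*$, the conditional mean of $W$ is $1$. If it is generated by $R$ from $x$, the relevant mean is

$$\sum_{y\in V}R(x,y)W(y,x)=\frac1{\mu(x)}\sum_{y\in V}\mu(y)Q_s(y,x)\le1.$$

If it is generated by $Q_s$, the mean is

$$\sum_yQ^*(x,y)W(x,y)^2=1+\frac{\sum_yQ^*(x,y)(L(x,y)-1)^2}{(1+s)^2}\le1+\frac\kappa{s^2}\le e^\chi.$$

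The product is therefore a nonnegative supermartingale started at $1$, and it ever exceeds $m^{3\alpha}$ with probability at most $m^{-3\alpha}$. A union bound over the first $k$ edges and both orientations costs $2m^{-\alpha}$. Every self-avoiding path in the tree consists of at most three subpaths of arms, and gains multiply. This proves the claim, and (10) gives

$$E\hat F\ge F-Cm^{-\alpha}. \tag{11}$$

*Step 4: the second moment.* Fix an admissible $I$, and add its cycles to an independent copy of $\mathcal X$, whose cycles we call *fresh*. Let $\Xi(I)$ be the expected sum of $\bar Y(I')e^{\chi|I\cap I'|}$ over admissible $I'$ in this enlarged sample. By (10) and the Mecke formula,

$$E\hat F^2\le(1+Cm^{-\alpha})\,F\,\sup_I\Xi(I). \tag{12}$$

As in Step 2, integrating over fresh cycles turns their legs into steps of the auxiliary walk. Each such step enters an intermediate state on the route of $I$ with probability at most $\kappa km^{-\beta}$. Over $k$ steps, the factors $e^\chi$ therefore raise the total mass by a factor of at most

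$$(1+\kappa km^{-\beta})^k\le1+Cm^{-\alpha}.$$

So the itineraries $I'$ that use only fresh cycles contribute at most $F+Cm^{-\alpha}$.

For any other $I'$, call a maximal run of legs on cycles of $I$ a *block*. By condition 2, a block can pass from one cycle of $I$ to another only where they are glued. It uses no cycle twice, so it is a self-avoiding path in the tree of $I$. It is determined by its two end vertices, and there are at most $k^2$ possible blocks.

By (9), each interior vertex of a block contributes at most $e^{-\chi}$, even with its factor $e^\chi$. A first step from $w$ or a last step into $S_0$ contributes at most $\kappa$. Condition 3 now bounds the weight of a block by $Cm^{9\alpha}$. The junction at which a block is entered contributes at most $1$.

Fix a list of $j$ blocks, and sum over the runs of fresh legs around them. We assign to each fresh run the junction at which it starts, or the factor $1/(\lambda m)$ if it starts at $w$. A fresh run that precedes a block must end at a prescribed state of $V$ within $k$ steps, so its total weight is at most $Ckm^{-\beta}$. If $I'$ begins with a block, the factor $1/(\lambda m)\le km^{-\beta}$ takes the place of such a run. A final fresh run has total weight at most $C$. The itineraries with blocks therefore contribute at most

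$$C\sum_{j\ge1}\left(Ck^3m^{9\alpha-\beta}\right)^j\le C\sum_{j\ge1}(Cm^{-\alpha})^j\le Cm^{-\alpha}.$$

Hence $\Xi(I)\le F+Cm^{-\alpha}$, and (12) gives $E\hat F^2\le F^2+Cm^{-\alpha}$. Combining this with (11) completes the proof. ∎

### 4.3 Splicing and Extrapolation

It remains to pass from the parameters in (8) to $s=0$. We use the following form of classical interpolation with a Blaschke product.

**Proposition 6.** *Let $Z\ge2$, let $q\ge1$ be an integer, and put $z_j=Z(1+j/q)$ for $1\le j\le q$. There are real numbers $b_j$, depending only on $Z$ and $q$, such that $\sum_j|b_j|\le e^{4q}$ and*

$$\Big|G(1)-\sum_jb_jG(z_j)\Big|\le e^{-q/Z}\sup|G|$$

*for every bounded analytic function $G$ on $\{\mathrm{Re}\,z>0\}$.*

*Proof.* Let $B(z)=\prod_j(z_j-z)/(z_j+z)$, which has modulus $1$ on the imaginary axis. Integrate $2G(z)/[(z^2-1)B(z)]$ along vertical lines approaching that axis, closing the contour to the right. Since $\int_{\mathbb R}2(1+y^2)^{-1}dy=2\pi$, the residue theorem gives

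$$\left|\frac{G(1)}{B(1)}+\sum_j\frac{2G(z_j)}{(z_j^2-1)B'(z_j)}\right|\le\sup|G|.$$

Set $b_j=-2B(1)/[(z_j^2-1)B'(z_j)]$. The error bound follows from $0<B(1)\le\prod_je^{-2/z_j}\le e^{-q/Z}$. Moreover,

$$|b_j|\le\frac{4z_j}{z_j^2-1}\prod_{i\ne j}\frac{z_i+z_j}{|z_i-z_j|}\le\frac{3(4q)^{q-1}}{(j-1)!\,(q-j)!}.$$

The sum of these bounds is $3(8q)^{q-1}/(q-1)!\le(8e)^q\le e^{4q}$. ∎

We apply Proposition 6 twice. Extrapolation in $\theta$ contributes a factor $\lambda$ to the error exponent, and extrapolation in $s$ contributes a factor $\lambda^{1/2}$.

**Theorem 7.** *For $1\le n\le m$ there is an estimator $\hat\gamma$ such that, on every model in $\mathcal C_m$,*

$$E|\hat\gamma-\gamma|\le C\,m^{-c(n/m)^{3/2}}.$$

*It uses only $m$, $\kappa$, $\beta$, $w$, $S_0$, the sampled cycles, and their one-step likelihood ratios.*

*Proof.* The bound is trivial when $\lambda<1/\log m$, so assume the contrary. We truncate the final estimate to $[0,1]$. The samples $\mathcal X$ and $\mathcal Y$ have a total size that is Poisson with mean $n/2$. By Chebyshev's inequality, they can be drawn from our $n$ cycles except with probability $2/n$, which is negligible here.

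*Choice of a curve.* Put $c_0=1/(8\kappa)$, $\epsilon=1/(4C_1)$, and $Z=1+64\kappa^2\lambda^{-1/2}$. For $\mathrm{Re}\,z>0$, define

$$s(z)=c_0\frac{Z(z-1)}{Z+z},\qquad\rho(z)=\epsilon\,\frac{1+z}{Z+z},\qquad\theta(z)=-\frac{\log\rho(z)}\lambda,$$

using the principal logarithm. We check the hypotheses of Proposition 4(b). Since $\Lambda(x)\ge\lambda$, we have $\bar\zeta\le|\rho(z)|\le\epsilon$.

Let $\xi=z/(Z+z)$, so that $\mathrm{Re}\,\xi\ge|\xi|^2$ and $s=c_0[(1+Z)\xi-1]$. Then

$$|s|\le2c_0(1+Z|\xi|),\qquad|\rho|\le\frac\epsilon Z(1+Z|\xi|).$$

It follows that

$$C_1\bar\zeta|s|\le\frac{c_0(1+Z|\xi|)^2}{2Z}\le c_0(1+Z|\xi|^2)\le\mathrm{Re}\,s+2c_0,$$

as required. Since $\mathrm{Re}\,s\ge-c_0$, the function

$$G(z)=\frac{F(s(z),\theta(z))}{1+s(z)}$$

is analytic and bounded by $C$ on the right half-plane. By (7), $G(1)=\gamma$.

*First extrapolation.* Fix a real $z\in[Z,2Z]$. Then

$$s(z)\ge c_0(Z-1)/2=4\kappa\lambda^{-1/2},\qquad\epsilon/2\le\rho(z)\le\epsilon,$$

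and so $1\le\theta(z)\le C/\lambda$. By Proposition 4(a), the function $y\mapsto F(s(z),\theta(z)/y)$ is analytic and bounded by $1+2\kappa$ on $\{\mathrm{Re}\,y>0\}$.

Apply Proposition 6 to this function with scale $4\kappa\theta(z)$ and $q_1=\lfloor(\alpha/16)\log m\rfloor$ nodes. The parameters at every node satisfy (8), so we may substitute $\hat F$ for $F$ there. After dividing by $1+s(z)$, we obtain an estimator $\hat G(z)$. Proposition 5 gives

$$E|\hat G(z)-G(z)|\le Ce^{4q_1}m^{-\alpha/2}+Ce^{-c\lambda q_1}\le Cm^{-c_1\lambda}$$

for a constant $c_1>0$.

*Second extrapolation.* Apply Proposition 6 to $G$ with scale $Z$ and $q_2=\lceil(c_1/8)\lambda\log m\rceil$ nodes. Let $\hat\gamma$ be $\sum_jb_j\hat G(z_j)$, truncated to $[0,1]$. Since $Z\le C\lambda^{-1/2}$,

$$E|\hat\gamma-\gamma|\le Ce^{4q_2}m^{-c_1\lambda}+Ce^{-q_2/Z}\le Cm^{-c_1\lambda/2}+Cm^{-c\lambda^{3/2}}\le Cm^{-c\lambda^{3/2}}.\qquad∎$$

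Theorems 3 and 7 prove (1). Together with monotonicity in $n$, they give the following.

**Corollary 8.** *For fixed $\kappa>1$ and $0<\beta<1$, $\mathrm{err}_m(n_m)\to0$ as $m\to\infty$ if and only if $n_m(\log m)^{2/3}/m\to\infty$.*

## 5 CONCLUDING REMARKS

To compare the methods, take $n=\lfloor m/\sqrt{\log m}\rfloor$. The run then visits an expected fraction of at most $\kappa/\sqrt{\log m}$ of the intermediate states. The two-way estimator is uniformly consistent on $\mathcal C_m$, while Theorem 2 shows that no forward estimator is.

In both lower bounds $\gamma$ is bounded away from zero, so they also bound the relative error in $\eta(w)=1/\gamma$. They carry over to arbitrarily rare events. In the models of Section 3, give $w$ a holding probability of $1-\varepsilon$ under $Q$ and $1/2$ under $Q^*$. This multiplies $\gamma$ by $\varepsilon$, rescales the first likelihood ratio of each nontrivial cycle by $2\varepsilon$, and otherwise only mixes trivial cycles into the sample.

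Our results concern what can be learned from a run under a given change of measure. They do not cover procedures that restart from chosen states, as stratification does, or that alter $Q^*$. The upper bound relies on Assumption 2 and on both inequalities in Assumption 1, and we make no claim for general failure biasing. We have bounded the run length only. We have not bounded the time needed to evaluate the sum over itineraries, and we have not optimized the constants.

## REFERENCES

Abbe, E., and E. Boix-Adserà. 2020. An information-percolation bound for spin synchronization on general graphs. *Annals of Applied Probability* 30: 1066–1090.

Avellaneda, M., and A. J. Majda. 1991. An integral representation and bounds on the effective diffusivity in passive advection by laminar and turbulent flows. *Communications in Mathematical Physics* 138: 339–391.

Calvin, J. M., P. W. Glynn, and M. K. Nakayama. 2001. Importance sampling using the semi-regenerative method. In *Proceedings of the 2001 Winter Simulation Conference*, ed. B. A. Peters, J. S. Smith, D. J. Medeiros, and M. W. Rohrer.

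Chatterjee, S., and P. Diaconis. 2018. The sample size required in importance sampling. *Annals of Applied Probability* 28: 1099–1135.

Cheng, X., and J. Weare. 2024. The surprising efficiency of temporal difference learning for rare event prediction. arXiv:2405.17638.

Diaconis, P., S. Holmes, and R. M. Neal. 2000. Analysis of a nonreversible Markov chain sampler. *Annals of Applied Probability* 10: 726–752.

Glynn, P. W. 1995. Importance sampling for Markov chains: Asymptotics for the variance. *Stochastic Models* 10: 701–717.

Good, I. J., and G. H. Toulmin. 1956. The number of new species, and the increase in population coverage, when a sample is increased. *Biometrika* 43: 45–63.

Jia, Z., A. Rakhlin, A. Sekhari, and C.-Y. Wei. 2024. Offline reinforcement learning: Role of state aggregation and trajectory data. arXiv:2403.17091.

Last, G., and M. Penrose. 2017. *Lectures on the Poisson Process*. Cambridge: Cambridge University Press.

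Massoulié, L. 2014. Community detection thresholds and the weak Ramanujan property. In *Proceedings of the 46th ACM Symposium on Theory of Computing*, 694–703.

Mossel, E., J. Neeman, and A. Sly. 2018. A proof of the block model threshold conjecture. *Combinatorica* 38: 665–708.

Orlitsky, A., A. T. Suresh, and Y. Wu. 2016. Optimal prediction of the number of unseen species. *Proceedings of the National Academy of Sciences* 113: 13283–13288.

Xie, T., Y. Ma, and Y.-X. Wang. 2019. Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. arXiv:1906.03393.

Yin, M., and Y.-X. Wang. 2020. Asymptotically efficient off-policy evaluation for tabular reinforcement learning. arXiv:2001.10742.
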